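# Superlinear convergence without nondegeneracy in composite nonsmooth optimization, and its optimal rate for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for minimizing $h(f(x))$ are studied, where $h$ is any convex Lipschitz function and an evaluation provides $f$, its Jacobian and the Hessian of one Lagrangian. Neither uniqueness of multipliers nor strict complementarity is assumed. When the Lagrangians are uniformly strongly convex, with bounded Lipschitz Hessians, the number of evaluations that deterministic algorithms need for accuracy $\varepsilon$, in the worst case over all dimensions, is determined up to absolute constants. With $\kappa\ge8$ a condition number and $T=\log(1/\varepsilon)$, it is of order $\kappa^{2/5}T^{4/5}$ for $1\le T\le\kappa^2$, and it is asymptotic to $2T/\log(T/\kappa^2)$ as $T/\kappa^2\to\infty$. Thus the best guaranteed error after $k$ evaluations is $k^{-(1/2+o(1))k}$. On the same problems, with a fixed number of variables, a quasi-Newton algorithm attains every exponent below $1/2$. For nonconvex problems, a trust region algorithm converges locally R-superlinearly if the multiplier of least norm satisfies a second order sufficient condition.

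## 1. Introduction

Let $h$ be a convex function on $\mathbb R^m$, let $f:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and consider the minimization of $F(x)=h(f(x))$. We write $J(x)$ for the Jacobian of $f$, and $H(x,\lambda)=\sum_i\lambda_i\nabla^2f_i(x)$. The usual algorithms calculate a step from $x_k$ by minimizing

$$\phi_k(d)=h(f(x_k)+J(x_k)d)+\tfrac12d^TB_kd, \tag{1.1}$$

often within a trust region. Here $B_k$ is $H(x_k,\lambda_k)$ for a multiplier estimate $\lambda_k$, or an approximation to it. Thus a single $n\times n$ matrix holds all the curvature information.

Yuan (1985a) proves that trust region algorithms of this kind have a stationary limit point if the iterates are bounded and $\|B_k\|=O(k)$. His theorem holds for every convex $h$. The results on fast convergence that we know are much less general. Fletcher (1982) and Yuan (1985b) treat polyhedral $h$ at nondegenerate solutions. Burke and Engle (2018) and Sarabi (2020) allow piecewise linear-quadratic $h$, but require a unique multiplier. Stabilized methods (Wright, 1998; Hager, 1999; Fernández and Solodov, 2010) dispense with uniqueness. They rely instead on an error bound for the multipliers, which can fail when $h$ is not polyhedral, and whose constant depends on the problem. One can also place the Hessians of all $m$ components inside $h$ (Doikov and Nesterov, 2022), but this abandons the model (1.1).

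We ask what one Hessian of a Lagrangian per iteration can achieve when no such regularity is available. Let $h^*$ be the conjugate of $h$, and let $\Lambda$ be the closure of its domain, which is also the closure of the set of all subgradients of $h$. Vector norms $\|\cdot\|$ are Euclidean and matrix norms are spectral. We say that a problem belongs to the class $\mathcal P(\kappa)$ if

$$|h(u)-h(v)|\le\|u-v\|, \tag{1.2}$$

$$H(x,\lambda)\succeq I,\qquad \|H(x,\lambda)-H(y,\lambda)\|\le\kappa\|x-y\|\qquad(\lambda\in\Lambda), \tag{1.3}$$

$$\|H(x,\lambda)\|\le\kappa\|\lambda\|\qquad(\lambda\in\mathbb R^m) \tag{1.4}$$

for all $u,v,x,y$, and if the minimizer $x^*$ satisfies $\|x^*\|\le1$. Then $\Lambda$ lies in the unit ball and $\kappa\ge1$. We put $F^*=F(x^*)$.

The unit constants are a matter of scaling. If the constants in the four inequalities are $\ell,\mu,M,L$ in that order, and $x^*$ is within distance $R$ of the starting point, then $\kappa=\max\{\ell L,MR\}/\mu$, and $F$ is measured in units of $\mu R^2$. Subject to these smoothness bounds, the class contains the maxima of strongly convex functions, and the exact penalty functions of convex conic programs with a strongly convex objective.

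An *evaluation* at $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ returns $f(x)$, $J(x)$ and $H(x,\lambda)$. The function $h$ and the number $\kappa$ are known, and calculations with them are not counted. Let $N(\kappa,\varepsilon)$ be the least positive number of evaluations with which a deterministic algorithm can achieve $F(x)-F^*\le\varepsilon$ on every problem of $\mathcal P(\kappa)$, whatever $m$ and $n$ may be. In Sections 2 and 3 it is shown that, for $\kappa\ge8$ and $T=\log(1/\varepsilon)\ge1$,

$$N(\kappa,\varepsilon)\asymp\begin{cases}\kappa^{2/5}\,T^{4/5},&T\le\kappa^2,\\[2pt] T/\log(1+T/\kappa^2),&T\ge\kappa^2,\end{cases} \tag{1.5}$$

where $\asymp$ denotes equality up to absolute constant factors, and that

$$N(\kappa,\varepsilon)=(2+o(1))\,\frac{T}{\log(T/\kappa^2)}\qquad\text{as }T/\kappa^2\to\infty. \tag{1.6}$$

Hence R-superlinear convergence can be guaranteed on $\mathcal P(\kappa)$ at a rate that is independent of the degeneracy, but no order of convergence greater than one can be guaranteed uniformly. For comparison, first derivatives alone require order $\sqrt\kappa\,T$ evaluations in high dimensions, even when $m=1$ (Nesterov, 2004). Section 4 obtains nearly the same limiting rate for fixed $n$ by updating $B_k$. Section 5 gives a local result without convexity of the Lagrangians.

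The main idea is to follow the path of minimizers obtained by replacing $h$ by its Moreau envelope, a smoothing familiar from Nesterov (2005). In suitably scaled norms, the squares of the moves along this path have a bounded sum, however quickly the smoothing parameter is reduced. Therefore most reductions cost only one Newton step.

The remaining reductions need an efficient method for monotone inclusions. For such problems Monteiro and Svaiter (2012) obtain the exponent $2/3$, and Chen, Liu, Luo and Zhang (2025) obtain $4/7$ for saddle points. To the best of our recollection, the exponent $2/5$ has since appeared in preprints on monotone problems, through anchoring and extrapolated proximal steps. We claim no novelty for that exponent or those devices by themselves. The version needed here, without logarithmic factors, is proved in Lemmas 2.3–2.5.

## 2. The Upper Bound

In this section the problem belongs to $\mathcal P(\kappa)$, and $C$ denotes absolute constants. For $0<\sigma\le1$ define

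$$h_\sigma(u)=\max_{\lambda\in\Lambda}\{\lambda^Tu-h^*(\lambda)-\tfrac12\sigma\|\lambda\|^2\}. \tag{2.1}$$

This function is convex, differentiable and 1-Lipschitz, and its gradient is the maximizing $\lambda$. By (1.3), $h_\sigma(f(\cdot))$ is strongly convex with modulus one. Let $x(\sigma)$ be its minimizer, let $\lambda(\sigma)=\nabla h_\sigma(f(x(\sigma)))$, and let $z(\sigma)=(x(\sigma),\lambda(\sigma))$. Then $z(\sigma)$ is a zero of the set-valued map

$$G_\sigma(x,\lambda)=\Big(J(x)^T\lambda,\ \lambda+\frac{\partial h^*(\lambda)-f(x)}{\sigma}\Big). \tag{2.2}$$

On pairs we use the norm

$$|(x,\lambda)|_\sigma^2=\kappa^2\big(\|x\|^2/\sigma+\|\lambda\|^2\big)$$

and its inner product $\langle\cdot,\cdot\rangle_\sigma$. An element of $G_\sigma(z)$ is called a *residual* of $G_\sigma$ at $z$, and similarly for other maps. The algorithm is built up in five lemmas.

**Lemma 2.1** *(i) If $g\in G_\sigma(z)$ and $g'\in G_\sigma(z')$, then $\langle g-g',z-z'\rangle_\sigma\ge|z-z'|_\sigma^2$.*

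*(ii) If $0<\sigma'\le\sigma\le1$, then $\|x(\sigma)-x^*\|\le1$ and*

$$|z(\sigma')-z(\sigma)|_\sigma^2\le\kappa^2\big(\|\lambda(\sigma')\|^2-\|\lambda(\sigma)\|^2\big). \tag{2.3}$$

*(iii) If $G_\sigma$ has a residual $g$ at $(x,\lambda)$ with $|g|_\sigma\le1$, then $F(x)-F^*\le5\sigma$.*

**Proof** Let $u\in\partial h^*(\lambda)$ and $u'\in\partial h^*(\lambda')$. Adding the strong convexity inequalities of $\lambda^Tf$ and $\lambda'^Tf$ to $(u-u')^T(\lambda-\lambda')\ge0$ gives

$$(J(x)^T\lambda-J(x')^T\lambda')^T(x-x')+(u-f(x)-u'+f(x'))^T(\lambda-\lambda')\ge\|x-x'\|^2. \tag{2.4}$$

This implies (i).

For (ii), let $\sigma'<\sigma$, and apply (2.4) to $(x,\lambda)=z(\sigma)$ and $(x',\lambda')=z(\sigma')$. With $v=\lambda'-\lambda$, we find

$$(\sigma-\sigma')\lambda^Tv-\sigma'\|v\|^2\ge\|x-x'\|^2 .$$

Hence $\lambda^Tv\ge\|x-x'\|^2/\sigma$, and (2.3) follows from $\|\lambda'\|^2-\|\lambda\|^2=2\lambda^Tv+\|v\|^2$. The same argument with $\sigma'=0$, applied to $x^*$ and any of its multipliers, gives $\|x(\sigma)-x^*\|^2\le\sigma$.

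For (iii), write $g=(p,q)$, so that $\|p\|^2\le\sigma$ and $\|q\|\le1$. The vector $u=f(x)+\sigma(q-\lambda)$ belongs to $\partial h^*(\lambda)$, and $\|u-f(x)\|\le2\sigma$. Therefore

$$F(x)\le h(u)+2\sigma=\lambda^Tu-h^*(\lambda)+2\sigma\le\lambda^Tf(x)-h^*(\lambda)+4\sigma .$$

Strong convexity of $\lambda^Tf$ gives $F^*\ge\lambda^Tf(x)-h^*(\lambda)-\frac12\|p\|^2$, which completes the proof. □

An evaluation at $\tilde z=(\tilde x,\tilde\lambda)\in\mathbb R^n\times\Lambda$ provides the *model*

$$\tilde G(x,\lambda)=\Big(J(\tilde x)^T\lambda+Bd,\ \lambda+\frac{\partial h^*(\lambda)-f(\tilde x)-J(\tilde x)d}{\sigma}\Big), \tag{2.5}$$

where $d=x-\tilde x$ and $B=H(\tilde x,\tilde\lambda)$. Its zero is found by minimizing (1.1) with $h_\sigma$ in place of $h$.

**Lemma 2.2** *The model is maximal monotone and has property (i) of Lemma 2.1. On its domain $G_\sigma=\tilde G+E$, where $E$ is single-valued and*

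$$|E(w)|_\sigma\le|w-\tilde z|_\sigma^2. \tag{2.6}$$

**Proof** The model is the sum of a subdifferential and an affine map, and the latter is strongly monotone with modulus one because $B\succeq I$. For $w=(x,\lambda)$, put $a=\|d\|/\sqrt\sigma$ and $b=\|\lambda-\tilde\lambda\|$. By (1.3) and (1.4),

$$\|(J(x)-J(\tilde x))^T\lambda-Bd\|\le\kappa\sqrt\sigma\,(ab+\tfrac12a^2),\qquad \|f(x)-f(\tilde x)-J(\tilde x)d\|\le\tfrac12\kappa\sigma a^2 .$$

Now (2.6) follows from $(ab+\frac12a^2)^2+\frac14a^4\le(a^2+b^2)^2$. □

In the next three lemmas $\sigma$ is fixed, and is omitted from the notation. We consider maps

$$A(w)=G(w)+(\nu-1)(w-c),\qquad\nu\ge1, \tag{2.7}$$

and their models $\tilde A$, in which $\tilde G$ replaces $G$. Both are strongly monotone with modulus $\nu$. Each has a unique zero, the saddle point of a strongly convex-concave function. A point with residual $g$ is within distance $|g|/\nu$ of that zero. In particular, if $z_A$ is the zero of $A$ and $\hat w$ is the zero of its model at $\tilde z$, then $-E(z_A)\in\tilde A(z_A)$, so

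$$|\hat w-z_A|\le|\tilde z-z_A|^2/\nu. \tag{2.8}$$

**Lemma 2.3** *From a point of $\mathbb R^n\times\Lambda$ at distance $D$ from $z_A$, one can find a point and a residual of $A$ there of norm at most $\nu^2/16$, using at most $3+16D^2/\nu^2$ evaluations.*

**Proof** We use a trust region iteration with the fixed radius $\Delta=\nu/4$. Form the model at the current point $z$, and let $w(\rho)$ be the zero of $\tilde A+\rho(\cdot-z)$. If $|w(0)-z|\le\Delta$, then stop at $w(0)$. One more evaluation gives the residual $E(w(0))$, whose norm is at most $\Delta^2$.

Otherwise choose $\rho>0$ with $|w(\rho)-z|=\Delta$, and move to $w=w(\rho)$. Such a $\rho$ exists by the standard properties of resolvents: $w(\rho)$ is continuous, and it tends to $z$ as $\rho\to\infty$ because $z$ is in the closure of the domain. Since $E(w)-\rho(w-z)\in A(w)$, we have

$$\nu|w-z_A|^2\le\Delta^2|w-z_A|-\rho\langle w-z,w-z_A\rangle .$$

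So either $|w-z_A|\le\Delta/4$, or the last inner product is negative. In the first case (2.8) shows that the next iteration stops. In the second case $|w-z_A|^2\le|z-z_A|^2-\Delta^2$, which can happen at most $D^2/\Delta^2$ times. □

**Lemma 2.4** *Given $z$ and $g\in A(z)$, one can find a point and a residual of $A$ there of norm at most $\nu^2/16$, using at most $C[1+(|g|/\nu^2)^{2/5}]$ evaluations.*

**Proof** While $|g|>4\nu^2$, repeat the following cycle. Define $s$ by $s^5=\nu|g|^2/16$, so that $s\ge\nu$. Apply Lemma 2.3 to $A'=A+s(\cdot-z)$, starting from the projection of $z-g/s$ onto $\mathbb R^n\times\Lambda$. The map $A'$ has the form (2.7) with modulus $\nu+s\le2s$, so we obtain $w$ and $e\in A'(w)$ with $|e|\le s^2/4$. Put $v=s(z-w)$ and $g_+=v+e\in A(w)$, and replace $(z,g)$ by $(w,g_+)$.

Strong monotonicity gives $\langle g-g_+,v\rangle\ge(\nu/s)|v|^2$. Also

$$\frac{2\nu}{s}|v|^2+\tfrac12|g-v|^2\ge\frac{\nu}{4s}|g|^2=4s^4 .$$

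Consequently

$$|g|^2-|g_+|^2=2\langle g-g_+,v\rangle+|g-v|^2-|e|^2\ge3s^4+\tfrac12|g-v|^2. \tag{2.9}$$

The distance from $z-g/s$ to $w$ is $|g-v|/s$, and $w$ is within $s/4$ of the zero of $A'$. Projection does not increase the distance to that zero. So the number of evaluations in the cycle is at most

$$3+\Big(\frac{4|g-v|}{s^2}+1\Big)^2\le5+\frac{32|g-v|^2}{s^4}\le64\,\frac{|g|^2-|g_+|^2}{s^4}\le C\,\frac{|g|^{2/5}-|g_+|^{2/5}}{\nu^{4/5}},$$

where the last step uses the concavity of $y\mapsto y^{1/5}$. These bounds telescope. When $|g|\le4\nu^2$, the distance to $z_A$ is at most $4\nu$, and one more use of Lemma 2.3 completes the calculation. □

**Lemma 2.5** *Let $0<\delta\le1/16$, and let $z_0\in\mathbb R^n\times\Lambda$ be at an unknown distance $D$ from the zero $z_G$ of $G$. One can find a point where $G$ has a residual of norm at most $\delta$. This takes one evaluation if $D\le\frac12\sqrt\delta$, and at most $C(D/\sqrt\delta)^{2/5}$ evaluations otherwise.*

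**Proof** Let $A_\nu=G+(\nu-1)(\cdot-z_0)$, and let $w_\nu$ be the zero of its model at $z_0$. One evaluation determines all the points $w_\nu$. The model has the residual $(\nu-1)(z_G-z_0)-E(z_G)$ at $z_G$, so

$$|w_\nu-z_G|\le[(\nu-1)D+D^2]/\nu. \tag{2.10}$$

If $|w_1-z_0|^2\le\delta$, then we return $w_1$, which is acceptable by (2.6). By (2.10) this happens when $D\le\frac12\sqrt\delta$.

Otherwise let $\nu$ be the first of $1,2,4,\dots$ such that $|w_\nu-z_0|\le\nu/4$. By (2.10) this inequality holds whenever $\nu\ge9D$, so $\nu\le\max\{1,18D\}$. At $w_\nu$ the map $A_\nu$ has a residual of norm at most $\nu^2/16$, which one evaluation provides.

Suppose that $\nu\ge2$ and that $z$ is any point with such a residual. The zero $z_\nu$ of $A_\nu$ satisfies $\langle z_0-z_\nu,z_\nu-z_G\rangle\ge0$, by monotonicity of $G$. Hence $|z_\nu-z_0|\le D$ and $|z-z_0|\le D+\nu/16$. It follows that $A_{\nu/2}$ has a known residual at $z$ of norm at most $\nu^2+\nu D$. Lemma 2.4 therefore allows $\nu$ to be halved at a cost of $C[1+(D/\nu)^{2/5}]$. Summing, we reach $\nu=1$ after at most $C(1+D^{2/5})$ evaluations.

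The distance to $z_G$ is now at most $1/16$. It is also at most $D$, because if $D<1/16$ then the first choice was $\nu=1$, and (2.10) applies. Next we move repeatedly to the zero of the model of $G$, until the square of the step length is at most $\delta$. By (2.8) each step at least halves the distance, and the test succeeds on any step that starts within $\frac12\sqrt\delta$ of $z_G$. This takes at most $2+\log_2(2D/\sqrt\delta)$ evaluations. Since $D/\sqrt\delta\ge\max\{\frac12,D\}$, the total has the stated bound. □

The algorithm can now be stated. For $j\ge0$ let

$$t_j=\max\{1,\sqrt j/\kappa\},\qquad\theta_j=\frac{1+\log t_j}{2t_j}, \tag{2.11}$$

and let $\sigma_0=1$ and $\sigma_j=\theta_j\sigma_{j-1}$ for $j\ge1$. Note that $\theta_j\le\theta_{j-1}\le2\theta_j$ and $\theta_j\le\frac12$. Choose $z_{-1}=(0,\lambda)$ with any $\lambda\in\Lambda$. *Stage $j$* applies Lemma 2.5 with $\sigma=\sigma_j$ and $\delta=\theta_j/64$, starting from $z_{j-1}$. Its result is $z_j=(x_j,\lambda_j)$.

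**Theorem 2.6** *For every problem in $\mathcal P(\kappa)$ and every $K\ge1$, we have $F(x_K)-F^*\le5\sigma_K$, and stages $0,\dots,K$ use at most*

$$K+C(\kappa/\theta_K)^{2/5}K^{4/5} \tag{2.12}$$

*evaluations.*

**Proof** The error bound is Lemma 2.1(iii). Stage 0 starts at distance at most $3\kappa$ from $z(1)$, so it costs at most $C\kappa^{2/5}$. For $j\ge1$ let $r_j=|z(\sigma_j)-z(\sigma_{j-1})|_{\sigma_{j-1}}$. Inequality (2.3) telescopes to

$$\sum_{j\ge1}r_j^2\le\kappa^2. \tag{2.13}$$

Because $|\cdot|_{\sigma_j}\le\theta_j^{-1/2}|\cdot|_{\sigma_{j-1}}$, the distance $D$ at the start of stage $j$ satisfies

$$\frac{D}{\sqrt\delta}\le\frac8{\theta_j}\Big(\frac{\theta_{j-1}}{64}+r_j\Big)\le\frac14+\frac{8r_j}{\theta_j}.$$

If $r_j\le\theta_j/32$, the stage costs one evaluation. Otherwise $D/\sqrt\delta\le16r_j/\theta_j$. In both cases the cost is at most $1+C(r_j/\theta_j)^{2/5}$. By (2.13) and Hölder's inequality, $\sum_{j\le K}r_j^{2/5}\le\kappa^{2/5}K^{4/5}$, which gives (2.12). □

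**Corollary 2.7** *The upper bounds in (1.5) and (1.6) hold.*

**Proof** Expression (2.12) is at most $C\kappa^{2/5}K^{4/5}$ when $K\le\kappa^2$, and at most $K[1+C(1+\log t_K)^{-2/5}]$ when $K\ge\kappa^2$. Since $\sigma_K\le2^{-K}$, the choice $K=\lceil\log_2(5/\varepsilon)\rceil$ gives $N\le C(\kappa^{2/5}T^{4/5}+T)$. This suffices when $T/\kappa^2$ is bounded.

Further, $\log K!\ge K\log K-K$ and (2.11) imply

$$\log(1/\sigma_K)\ge K[\log t_K-\log(1+\log t_K)]\qquad(K\ge\kappa^2).$$

Fix $\eta>0$, take $K=\lceil(2+\eta)T/\log(T/\kappa^2)\rceil$, and let $T/\kappa^2\to\infty$. Then $\log t_K=(\frac12+o(1))\log(T/\kappa^2)$. So eventually $5\sigma_K\le\varepsilon$, and the cost is $(1+o(1))K$. □

The algorithm does not depend on $\varepsilon$. Thus a single run has error at most $(\kappa^2/k)^{(1/2-o(1))k}$ after $k$ evaluations, as $k/\kappa^2\to\infty$.

## 3. The Lower Bound

Let $\kappa\ge8$. Consider any deterministic algorithm that makes evaluations at $(x_k,\lambda_k)$, $k=1,\dots,N$, and returns $x_{N+1}$. We construct the problem while the algorithm runs, in the manner of Nemirovsky and Yudin (1983). Directions must be hidden in the range of $f$ as well as in its domain, since otherwise one Hessian would reveal the problem.

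In both constructions $f$ is quadratic, so the Lipschitz condition in (1.3) is trivial. A vector in $\mathbb R^m$ is written $u=(u^0,u^1,\dots,u^K)$, with $u^0\in\mathbb R$ and $u^i\in\mathbb R^M$ for $i\ge1$. We put $r=1/(2\sqrt K)$.

**Lemma 3.1** *Let $K=2N+2$. There is a problem in $\mathcal P(\kappa)$, with polyhedral $h$, for which*

$$F(x_{N+1})-F^*\ge\tfrac12\exp\big(-8K^{5/4}/\sqrt\kappa\big). \tag{3.1}$$

**Proof** We disguise the tridiagonal example of Nesterov (2004). Let $q=r\kappa/32$, and let $\gamma\in(0,1)$ solve $q(1-\gamma)^2=\gamma$. Then $\log(1/\gamma)\le\gamma^{-1/2}-\gamma^{1/2}=q^{-1/2}$. Take $n=2K$. For orthonormal vectors $b_1,\dots,b_K$, write $\xi_i=b_i^Tx$ and

$$c_i(x)=(\xi_i-\xi_{i+1})^2\quad(i<K),\qquad c_K(x)=(1-\gamma)\xi_K^2 .$$

Put $\eta=\min\{1,1/(8q)\}$. Call $a\in\mathbb R^M$ *admissible* if one of its components is 1 and the others form a vector of norm at most $\eta$. If $M$ is large enough, there is an admissible vector orthogonal to any $K$ given vectors. Indeed, if $P$ projects onto their span, then some coordinate vector $e_l$ has $\tau=\|Pe_l\|^2\le K/M$. The vector $(e_l-Pe_l)/(1-\tau)$ has $l$-th component 1, and its other components have squared norm $\tau/(1-\tau)$.

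For admissible $a_1,\dots,a_K$ define

$$h(u)=\tfrac12u^0+r\sum_{i=1}^K\max_l u^i_l,\qquad f^0(x)=2(\|x\|^2-p\xi_1),\qquad f^i(x)=\frac qr\,c_i(x)a_i .$$

Condition (1.2) holds. Each $\nabla^2c_i$ is positive semidefinite, and $\sum_i\nabla^2c_i\preceq8I$. Hence $\|H(x,\lambda)\|\le(4+16q/r)\|\lambda\|\le\kappa\|\lambda\|$. For $\lambda\in\Lambda$ we have $\lambda^0=\frac12$ and $a_i^T\lambda^i\ge-r\eta$, so $H(x,\lambda)\succeq(2-8q\eta)I\succeq I$.

Since $c_i\ge0$, we have $F(x)=\|x\|^2-p\xi_1+q\sum_ic_i(x)$. By the choice of $\gamma$, the values $\xi_i=\xi_1\gamma^{i-1}$ satisfy $\partial F/\partial\xi_i=0$ for $i\ge2$. Thus $x^*$ is a multiple of $\sum_i\gamma^{i-1}b_i$, and we choose $p$ so that $\|x^*\|=1$. This value of $p$ does not depend on the vectors $a_i$ and $b_i$.

Fix $b_1$ in advance. When $(x_k,\lambda_k)$ is presented, choose $b_{k+1}$ orthogonal to $x_1,\dots,x_k$ and to the earlier $b_i$, and choose $a_k$ orthogonal to the blocks $\lambda_1^k,\dots,\lambda_k^k$. At the end, choose the remaining $b_i$ orthogonal to $x_1,\dots,x_{N+1}$, and each remaining $a_i$ orthogonal to $\lambda_1^i,\dots,\lambda_N^i$. For $i>k$, the quantities $c_i(x_k)$, $\nabla c_i(x_k)$ and $a_i^T\lambda_k^i$ are then zero. So the $k$-th evaluation involves only vectors that have been chosen when it is made, and all the answers are those of the final problem.

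Finally, $x_{N+1}$ is orthogonal to $b_{N+2},\dots,b_K$, so

$$F(x_{N+1})-F^*\ge\|x_{N+1}-x^*\|^2\ge\frac{\gamma^K}{1+\gamma^K}\ge\tfrac12e^{-K/\sqrt q},$$

which is (3.1). □

**Lemma 3.2** *Let $K=N+1\ge\kappa^2$. There is a problem in $\mathcal P(\kappa)$ for which*

$$F(x_{N+1})-F^*\ge\tfrac12\Big(\frac{\kappa}{24\sqrt K}\Big)^K. \tag{3.2}$$

**Proof** Let $M=2K+1$, and write $x=(x^0,\dots,x^K)$ with every block in $\mathbb R^M$. For unit vectors $a_0,\dots,a_K$, put $\xi_i=a_i^Tx^i$. Let $q=r\kappa/4\le\frac18$, and define $\beta_i>0$ by $\beta_i^2=\frac12(q/3)^i$. Let $s_i=2(1+q)\beta_i$ for $i<K$, and $s_K=2\beta_K$. The problem is

$$h(u)=\tfrac12u^0+r\sum_{i=1}^K\|u^i\|,\qquad f^0(x)=2(\|x\|^2-s_0\xi_0),\qquad f^i(x)=\frac{q\xi_{i-1}^2a_i-s_ix^i}{r}.$$

Condition (1.2) holds. The matrix $H(x,\lambda)$ is block diagonal with norm at most $(4+\kappa/2)\|\lambda\|$, and $H(x,\lambda)\succeq(2-2q)I$ for $\lambda\in\Lambda$. So (1.3) and (1.4) hold too.

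Let $x^*$ have the blocks $\beta_ia_i$, so that $\|x^*\|\le1$, and let $\lambda^*=(\frac12,ra_1,\dots,ra_K)$. Since $s_i\beta_i\le3\beta_i^2=q\beta_{i-1}^2$, each $f^i(x^*)$ with $i\ge1$ is a nonnegative multiple of $a_i$. Hence $\lambda^*\in\partial h(f(x^*))$. The function

$$\lambda^{*T}f(x)=\|x\|^2+q\sum_{i=0}^{K-1}\xi_i^2-\sum_{i=0}^Ks_i\xi_i$$

is stationary at $x^*$. Therefore $F(x)-F(x^*)\ge\|x-x^*\|^2$ for all $x$.

Fix $a_0$ in advance. When $(x_k,\lambda_k)$ is presented, choose $a_k$ orthogonal to $x_j^k$ and $\lambda_j^k$ for all $j\le k$. Treat the returned point in the same way, with $\lambda_{N+1}=0$. For $i>k$ we then have $a_{i-1}^Tx_k^{i-1}=0$ and $a_i^T\lambda_k^i=0$, so the $k$-th evaluation involves only $a_0,\dots,a_k$. Since $a_K^Tx_{N+1}^K=0$, the error is at least $\beta_K^2$, which is (3.2). □

**Theorem 3.3** *For $\kappa\ge8$ and $T\ge1$, the deterministic complexity of $\mathcal P(\kappa)$ satisfies (1.5) and (1.6).*

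**Proof** By Corollary 2.7, only the lower bounds remain. Let $N=N(\kappa,\varepsilon)$ and $S=T/\kappa^2$. Lemma 3.1 gives $T-\log2\le8(4N)^{5/4}/\sqrt\kappa$. Hence $N$ is at least an absolute multiple of $\kappa^{2/5}T^{4/5}$, which suffices when $S$ is bounded.

An algorithm may make redundant evaluations, so Lemma 3.2 applies with $K=\max\{N+1,\lceil\kappa^2\rceil\}$. With $y=K/\kappa^2$, it gives $S-1\le y\log(24\sqrt y)$. As $S\to\infty$, this forces $y\ge(2-o(1))S/\log S$. In particular $K=N+1$ for large $S$, and the theorem follows. □

## 4. The Result for Updated Matrices

We now suppose that an evaluation provides only $f$ and $J$. The problem belongs to $\mathcal P(\kappa)$, and $\alpha\in(0,\frac12)$ is fixed. In this section $C$ may depend on $n$, $\kappa$ and $\alpha$, but not on $h$ or $m$.

Let $I\preceq B\preceq\kappa I$. A *$B$-step* from $x$ calculates the minimizer $d$ of

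$$\phi(d)=h_\sigma(f(x)+J(x)d)+\tfrac12d^TBd, \tag{4.1}$$

sets $\lambda=\nabla h_\sigma(f(x)+J(x)d)$, and makes an evaluation at $x+d$. Let $y=(J(x+d)-J(x))^T\lambda$. Then $y=\bar Hd$, where $\bar H$ is the mean of $H(\cdot,\lambda)$ along the step. Moreover

$$g=\Big(y-Bd,\ \frac{f(x)+J(x)d-f(x+d)}{\sigma}\Big) \tag{4.2}$$

is a residual of $G_\sigma$ at $(x+d,\lambda)$. We write

$$e=\|x-x(\sigma)\|/\sqrt\sigma,\qquad \gamma=\|y-Bd\|/\|d\|\le\kappa,\qquad W(\sigma)=H(x(\sigma),\lambda(\sigma)),$$

with $\gamma=0$ if $d=0$.

**Lemma 4.1** *Every $B$-step satisfies $\|\bar H-W(\sigma)\|\le Ce$. If $e\le1$, then $|g|_\sigma\le C(\gamma e+e^2)$. If $B=\kappa I$, then*

$$\|x+d-x(\sigma)\|^2\le\frac{\kappa}{1+\kappa}\|x-x(\sigma)\|^2. \tag{4.3}$$

**Proof** The point $(x+d,\lambda)$ is the zero of (2.5), formed with $\tilde x=x$ and the present $B$. At $z(\sigma)$ this model has a residual of norm at most $C(e+e^2)$. So, for $e\le1$, strong monotonicity gives $\|d\|/\sqrt\sigma+\|\lambda-\lambda(\sigma)\|\le Ce$. The first two claims now follow from (1.3), (1.4) and (4.2). For $e>1$ the first claim is trivial.

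Let $F_\sigma=h_\sigma(f(\cdot))$. Convexity of the Lagrangians and (1.4) imply, for all $d'$,

$$0\le F_\sigma(x+d')-h_\sigma(f(x)+J(x)d')\le\tfrac12\kappa\|d'\|^2 .$$

When $B=\kappa I$, the function (4.1) is strongly convex with modulus $\kappa$. Comparing its values at $d$ and at $x(\sigma)-x$ gives

$$F_\sigma(x+d)+\tfrac12\kappa\|x+d-x(\sigma)\|^2\le F_\sigma(x(\sigma))+\tfrac12\kappa\|x-x(\sigma)\|^2 .$$

Strong convexity of $F_\sigma$ then yields (4.3). □

The algorithm starts from $x_0=0$ and $B_1=I$. Stage $j\ge1$ uses $\sigma_j=(j!)^{-\alpha}$, and begins with one $B_j$-step from $x_{j-1}$. If $|g|_{\sigma_j}\le j^{-1/2}$, its end point is $x_j$. Otherwise the stage *fails*, and successive $\kappa I$-steps are taken from $x_{j-1}$ until this test is passed, the last end point being $x_j$.

In both cases the pair $(d,y)$ of the first step is used in the symmetric update of Powell (1970). That is, we form the symmetric matrix $\hat B$ nearest to $B_j$ in the Frobenius norm that satisfies $\hat Bd=y$. Then $B_{j+1}$ is obtained by moving each eigenvalue of $\hat B$ to the nearest point of $[1,\kappa]$. The use of a sum of squared secant errors in the next proof follows the online learning view of Jiang, Jin and Mokhtari (2023).

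**Theorem 4.2** *For every problem in $\mathcal P(\kappa)$, this algorithm gives $F(x_K)-F^*\le5(K!)^{-\alpha}$ after at most*

$$K+CK^{3/4+\alpha/2}\log(K+1)=(1+o(1))K$$

*evaluations of $f$ and $J$, where $C$ depends only on $n$, $\kappa$ and $\alpha$.*

**Proof** The error bound is Lemma 2.1(iii). Let $e_j$, $\gamma_j$ and $\bar H_j$ refer to the first step of stage $j$, and define $r_j$ as in Theorem 2.6. Then $e_1\le2$, and $e_j\le j^{\alpha/2}[(j-1)^{-1/2}+r_j]$ for $j\ge2$. Inequality (2.13) still holds, so

$$\sum_{j\le K}e_j^2\le CK^\alpha. \tag{4.4}$$

For $d\ne0$, let $s=d/\|d\|$ and $P=I-ss^T$. For symmetric $X$, the difference $\|X\|_F^2-\|PXP\|_F^2$ lies between $\|Xs\|^2$ and $2\|Xs\|^2$. The update satisfies $P\hat BP=PB_jP$ and $\hat Bs=\bar H_js$, and the change to the eigenvalues is a projection onto a convex set. Hence, whenever $I\preceq W\preceq\kappa I$,

$$\|B_{j+1}-W\|_F^2\le\|B_j-W\|_F^2-\|(B_j-W)s\|^2+2\|\bar H_j-W\|^2 .$$

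It follows that

$$\gamma_j^2\le2\big(\|B_j-W\|_F^2-\|B_{j+1}-W\|_F^2\big)+6\|\bar H_j-W\|^2, \tag{4.5}$$

which is also true when $d=0$.

Divide $1,\dots,K$ into at most $\lceil\sqrt K\rceil$ blocks of consecutive indices, each of length at most $\lceil\sqrt K\rceil$. In the block that begins at $i$, take $W=W(\sigma_i)$. Lemma 4.1 and (2.3) give

$$\|\bar H_j-W\|^2\le Ce_j^2+C\big(\|\lambda(\sigma_j)\|^2-\|\lambda(\sigma_i)\|^2\big).$$

The increases of $\|\lambda(\sigma)\|^2$ over the blocks add up to at most one, and the first term of (4.5) telescopes within each block to at most $2n\kappa^2$. Therefore

$$\sum_{j\le K}\gamma_j^2\le C\sqrt K. \tag{4.6}$$

By Lemma 4.1, a stage $j\le K$ can fail only if $\gamma_je_j+e_j^2\ge1/(C\sqrt K)$. So (4.4), (4.6) and the Cauchy–Schwarz inequality show that there are at most $CK^{3/4+\alpha/2}$ failures. Since $e_j\le CK^{\alpha/2}$, the last two claims of Lemma 4.1 show that each failure costs at most $C\log(K+1)$ evaluations. □

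## 5. The Nonconvex Case

In this section we assume only (1.2) and that $f$ is twice continuously differentiable. Let $x^*$ be a stationary point, and write $f^*=f(x^*)$, $J^*=J(x^*)$ and $F^*=F(x^*)$. Its set of multipliers is

$$\Lambda^*=\{\lambda\in\partial h(f^*):J^{*T}\lambda=0\}.$$

Let $\bar\lambda$ be the element of $\Lambda^*$ of least norm, and let $W=H(x^*,\bar\lambda)$. The second subderivative of $h$ (Rockafellar and Wets, 1998, Chapter 13) is

$$h''(v)=\liminf_{\tau\downarrow0,\ v'\to v}\frac{h(f^*+\tau v')-h(f^*)-\tau\bar\lambda^Tv'}{\tau^2/2}.$$

We assume the second order sufficient condition that, for some $\mu>0$,

$$d^TWd+h''(J^*d)\ge\mu\|d\|^2\qquad\text{for all }d. \tag{5.1}$$

For polyhedral $h$, this says that $W$ is positive definite on the critical cone. Constants may now depend on the problem.

**Lemma 5.1** *There are a constant $C$ and a nondecreasing function $\omega$, with $\omega(\sigma)\to0$ as $\sigma\to0$, that have the following property. Let $B$ be symmetric, and suppose that*

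$$t=\|x-x^*\|/\sqrt\sigma\le\tfrac12,\qquad b=\|B-W\|\le\tfrac12\mu .$$

*Let $d$ be a global minimizer of (4.1) subject to $\|d\|\le\sqrt\sigma$, and let $\lambda=\nabla h_\sigma(f(x)+J(x)d)$. Then*

$$\|x+d-x^*\|/\sqrt\sigma+\|\lambda-\bar\lambda\|\le Ct(t+b)+\omega(\sigma). \tag{5.2}$$

**Proof** Take any sequence of such data with $\sigma\to0$, along which $B$ and $\lambda$ converge and

$$(x-x^*)/\sqrt\sigma\to e,\qquad(x+d-x^*)/\sqrt\sigma\to\zeta .$$

All these quantities are bounded, so it suffices to prove (5.2) for the limits, without the term $\omega$. Let $q$ have the components $-\frac12e^T\nabla^2f_i(x^*)e$. For every $d'$,

$$f(x)+J(x)d'=f^*+J(x)(x+d'-x^*)+\sigma q+o(\sigma), \tag{5.3}$$

with a remainder that does not depend on $d'$.

First we bound $\phi(d)$ above. The steps $d'=x^*-x+v$ with $\|v\|\le\sigma^{3/4}$ are eventually feasible, and for them $J(x)v=J^*v+o(\sigma)$ uniformly. By the minimax theorem,

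$$\min_{\|v\|\le\sigma^{3/4}}h_\sigma(f^*+\sigma q+J^*v)=\max_{\lambda'}\big\{\lambda'^T(f^*+\sigma q)-h^*(\lambda')-\tfrac12\sigma\|\lambda'\|^2-\sigma^{3/4}\|J^{*T}\lambda'\|\big\}.$$

The choice $\lambda'=\bar\lambda$ gives $F^*+O(\sigma)$, and $\lambda'^Tf^*-h^*(\lambda')\le F^*$ for all $\lambda'$. Hence the maximizers satisfy $\lambda'^Tf^*-h^*(\lambda')\to F^*$ and $J^{*T}\lambda'\to0$, so their limit points lie in $\Lambda^*$. On $\Lambda^*$ we have $\|\lambda'\|^2\ge\|\bar\lambda\|^2+\|\lambda'-\bar\lambda\|^2$. It follows that

$$\limsup\frac{\phi(d)-F^*}{\sigma}\le\bar\lambda^Tq-\tfrac12\|\bar\lambda\|^2+\tfrac12\|q\|^2+\tfrac12e^TBe. \tag{5.4}$$

Next let $w=f(x)+J(x)d-\sigma\lambda$, so that $\phi(d)=h(w)+\frac12\sigma\|\lambda\|^2+\frac12d^TBd$. By (5.3) and $J^{*T}\bar\lambda=0$,

$$\frac{w-f^*}{\sqrt\sigma}\to J^*\zeta,\qquad\frac{\bar\lambda^T(w-f^*)}{\sigma}\to e^TW\zeta+\bar\lambda^Tq-\bar\lambda^T\lambda .$$

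The definition of $h''$ therefore gives

$$\liminf\frac{\phi(d)-F^*}{\sigma}\ge\tfrac12h''(J^*\zeta)+e^TW\zeta+\bar\lambda^Tq+\tfrac12\|\lambda-\bar\lambda\|^2-\tfrac12\|\bar\lambda\|^2+\tfrac12(\zeta-e)^TB(\zeta-e).$$

Comparison with (5.4) yields

$$h''(J^*\zeta)+\zeta^TB\zeta+\|\lambda-\bar\lambda\|^2\le\|q\|^2+2e^T(B-W)\zeta .$$

By (5.1), we obtain $\frac12\mu\|\zeta\|^2+\|\lambda-\bar\lambda\|^2\le Ct^4+2bt\|\zeta\|$, which implies the claim. □

The function $\omega$ is unknown, so the algorithm chooses $\sigma$ from the length of the step. Given $x_k$, $\lambda_k$ and $\sigma_k$, make one evaluation and put $B=H(x_k,\lambda_k)$. For $\theta=1,\frac14,\frac1{16},\dots$, solve the trust region subproblem of Lemma 5.1 with $x=x_k$ and $\sigma=\theta\sigma_k$, until $\|d\|\ge\theta\sqrt\sigma$. Then set $x_{k+1}=x_k+d$, $\lambda_{k+1}=\lambda$ and $\sigma_{k+1}=\sigma$.

**Theorem 5.2** *Let (1.2) and (5.1) hold, and define $s_k=\|x_k-x^*\|/\sqrt{\sigma_k}+\|\lambda_k-\bar\lambda\|$. If $\sigma_1$ and $s_1$ are sufficiently small, then either $x_k=x^*$ for some $k$, or the algorithm is well defined and*

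$$s_k\to0,\qquad\sigma_{k+1}/\sigma_k\to0 .$$

*In particular, in the latter case $x_k$ converges R-superlinearly to $x^*$.*

**Proof** By enlarging $\omega$, we may assume that $b\le Cs_k+\omega(\sigma_k)$ when $s_k\le1$. Put $\tau=s_k^{2/3}+\omega(\sigma_k)$, and suppose that $\tau$ is small and $x_k\ne x^*$. In the successive trials, $t$ starts from a positive value at most $s_k$, and it doubles each time. As long as $t\le4\tau$, Lemma 5.1 shows that $\|d\|/\sqrt\sigma$ differs from $t$ by at most $\frac12t+\omega(\sigma_k)$.

The first trial with $t\ge2\tau$, if it is reached, has $t<4\tau$ and

$$\theta\le s_k^2/t^2\le s_k^{2/3}\le\tfrac12t-\omega(\sigma_k)\le\|d\|/\sqrt\sigma .$$

So the search stops no later than this trial. At the accepted trial we therefore have $t\le4\tau$, and hence

$$\sigma_{k+1}/\sigma_k=\theta\le\|d\|/\sqrt\sigma\le7\tau,\qquad s_{k+1}\le C\tau^2+\omega(\sigma_k)\le\tfrac12s_k+C\omega(\sigma_k).$$

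By induction $\tau$ remains small and $\sigma_k\to0$. The second inequality then gives $s_k\to0$, and the first gives $\sigma_{k+1}/\sigma_k\to0$. □

## 6. Discussion

On $\mathcal P(\kappa)$, a single matrix outside $h$ is enough for superlinear convergence whatever the convex Lipschitz function $h$ may be, and Theorem 3.3 gives the exact price of assuming nothing about the multipliers.

The algorithms are not members of the family of Yuan (1985a), because their subproblems contain $h_\sigma$ instead of $h$, and $F$ need not decrease at every step. Subproblems are assumed to be solved exactly. They are convex in Sections 2 and 4, but may be nonconvex in Section 5, where the rate is not uniform over problems.

The lower bounds concern deterministic algorithms, and their dimensions grow with the number of evaluations. Some growth is unavoidable, since $m$ evaluations determine a quadratic $f$. Whether randomization can improve (1.5) is not settled here.
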